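# On the Secure Capacity of Index Coding with Two Receivers and One Requested Message

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the symmetric secure capacity of a feasible index coding problem can be when very little is requested. We use the model of Liu, Ong, Sadeghi, Aboutorab, and Sharififar: $n$ messages of equal length, zero error, zero leakage, and any number of eavesdroppers. If each of $r$ receivers requests one message and a linear secure code exists, then $r$ transmissions suffice. We show that no bound in terms of $r$ holds in general. For every fixed $r\ge2$ we construct feasible problems in which all $r$ receivers request the same single message and the capacity is at most $(\lambda_r+o(1))/n$, where $\lambda_r=1+O((\log r)/r)$. The lower bound of Liu et al. on the capacity is therefore worst-case optimal up to a constant factor already for two receivers and one requested message. The factor tends to one as $r$ grows.

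## I. Introduction

In index coding [1], [2], a server uses one noiseless broadcast to serve receivers that already hold some of the messages. The secure version adds parties who must learn nothing about certain individual messages. It was introduced in [3] and developed in [4]–[6]. Messages that nobody requests matter here, because they can act as keys [4].

Liu, Ong, Sadeghi, Aboutorab, and Sharififar [7] gave two bounds on the symmetric secure capacity $C$. Their secure basic acyclic chain bound is an upper bound built from the requests. Their second bound says that a feasible problem with $n$ messages has $C\ge 1/(n-|S|)$, for a set $S$ built from the security constraints. When few messages are requested, the two bounds can be far apart.

One might expect the second bound to be the loose one. Suppose two receivers request $X_1$ and know $X_2$ and $X_3$ respectively, while an eavesdropper without side information must not learn $X_1$. The server sends $X_1\oplus X_2$ and $X_1\oplus X_3$, one transmission per receiver. In fact every linear secure code can be shortened to one transmission per request.

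In this work we show that the expectation is wrong. In the model of [7], **securely delivering one message to two receivers can be possible and yet require a codeword as long as $\Omega(n)$ messages.** The lower bound on the length covers all nonlinear and randomized encoders. In our problems all other messages are unrequested, and the number of eavesdroppers grows with $n$.

For non-secure index coding, large gaps between linear and nonlinear codes are known [8], [9], and Shannon inequalities do not always determine the capacity [10]. There, however, the optimal length never exceeds the number of requested messages. In the related model of secure groupcast with shared keys, the bandwidth converse of [11] certifies at most one message length per receiver. We know of no earlier secure index coding problems in which the optimal length is unbounded while the receivers and requests stay bounded in number.

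The idea is to force two receivers to evaluate the same nonlinear hash of a long string, under seeds that must stay secret. They can do so only if both know a large part of the string. A short request thus enforces a longer one, and we iterate.

We borrow three tools:

- The conflict between $\mathbb Z_4$ and $\mathbb Z_2^2$, and its detection through pairwise sums, come from Dougherty, Freiling, and Zeger [12].
- Forcing a group structure by functional equations goes back to [13], with entropic versions in [14]–[16].
- We extract common information by the double Markov argument, as in [17].

Section II gives the model and the easy cases. Section III contains the main construction, which compresses requests without shortening the optimal code. Section IV derives the capacity bound.

We write $[a]=\{1,\dots,a\}$, and $S-j$, $S+j$ for deleting and adding one element.

## II. System Model and Preliminaries

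### A. System Model and Problem Setup

The messages $X_j$, $j\in V$, are independent and uniform on $\{0,1\}^t$, with $|V|=n$ and $t\ge1$. **Entropies and their logarithms are taken to base $2^t$**, so a message has entropy $1$.

Party $i$ knows $X_{A_i}$, requests $X_{W_i}$, and has a prohibited set $P_i$. These three sets are disjoint. The party is a *receiver* if $W_i\neq\emptyset$ and an *eavesdropper* otherwise. A finite random variable $Y$, jointly distributed with the messages, is a *valid codeword* if

$$H(X_{W_i}|Y,X_{A_i})=0,\qquad I(X_j;Y|X_{A_i})=0\qquad\text{for all } i \text{ and } j\in P_i.$$

A secure index code in the sense of [7] is a valid codeword that is a function of $X_V$. If it takes $M$ values, its rate is $t/\log_2M$. The problem is *feasible* if such a code exists, and $C$ is the supremum of the rates.

Let $\beta$ be the infimum of $I(X_V;Y)$ over all $t$ and all valid codewords, deterministic or not. Then $C\le1/\beta$.

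For disjoint $S,K\subseteq V$, call $S$ *hidden given* $K$ if $X_S$ is independent of $(Y,X_K)$. Put $g(S)=I(X_S;Y|X_{V\setminus S})$. For disjoint $S$ and $U$,

$$g(S|U)\doteq g(S\cup U)-g(U)=I(X_S;Y,X_{V\setminus(S\cup U)}).\tag{1}$$

The right side is nonnegative and nonincreasing in $U$. Hence $g$ is monotone and submodular, and $g(j)\le1$.

### B. An Existing Bound and Two Easy Cases

**Proposition 1** ([7, Theorem 2]). *Consider a feasible problem and a set $S=\{i_1,\dots,i_\ell\}$. Suppose each $i_a$ is prohibited for some party that knows, or can decode under every valid code, the messages $i_1,\dots,i_{a-1}$. Then $C\ge1/(n-|S|)$. In particular, $C\ge1/n$.*

Part (a) below uses the argument of [4, Theorem 2].

**Proposition 2.** *Consider a feasible problem with $r$ receivers, each requesting one message.*

*(a) If it has a valid code that is linear over $\mathbb F_2$, then $C\ge1/r$.*

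*(b) If $r=1$, then $C=1$.*

*Proof.* (a) Each receiver obtains its message as a $t$-bit linear function of $Y$ plus a linear function of its side information. Send only these $r$ functions of $Y$. Security is preserved by data processing.

(b) Let the receiver request $w$, and let $Y$ be valid. Take a minimal subset $A$ of its side information with $H(X_w|Y,X_A)=0$. Send the XOR of the messages in $A+w$.

This leaks a prohibited message $j$ only if $j\in A+w$ and the party concerned knows the rest of $A+w$. Under $Y$, message $j$ would then be hidden given $A+w-j$. That contradicts decoding if $j=w$, and minimality otherwise. Thus $C\ge1$, and decoding gives $C\le1$. ∎

### C. Problems Induced by a Code

We choose a code first and derive the eavesdroppers from it.

**Definition 1.** A *design* consists of a message set $V$, receivers $(W_s|A_s)$ for $s\in[r]$, and a deterministic *reference codeword* $Y^*=\phi(X_V)$ from which all receivers decode.

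Its *induced problem* has these receivers, with empty prohibited sets, and one eavesdropper for each $A\subseteq V$. That eavesdropper knows $X_A$, and its prohibited set consists of all $j\notin A$ that are hidden given $A$ under $Y^*$.

The design is *regular* if the sets $W_s$ are disjoint from each other and from every $A_{s'}$, and $Y^*$ is independent of $X_{A_s}$ for each $s$.

The induced problem is feasible by construction. The value $\beta$ of a design is that of its induced problem.

**Lemma 1.** *If $S$ is hidden given $K$ under $Y^*$, then it is hidden given $K$ under every valid codeword of the induced problem, for every $t$.*

*Proof.* Expand $I(X_S;Y^*|X_K)=0$ by the chain rule. Every term vanishes, so each is a security constraint of the induced problem. Sum these constraints for $Y$. ∎

## III. Compressing the Requests

Fix $r\ge2$. Let $\kappa$ be the least positive integer with $2^\kappa>2r(16\kappa+32)$, and put

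$$k=16\kappa+32,\qquad \epsilon=1/k.$$

Then $\kappa\ge10$, $2kr<2^\kappa\le4kr$, and $k=O(\log r)$.

All reference codewords use $t=2k$. In them we read a message as $k$ symbols of $\mathbb Z_4$, and $u_j$ denotes the first symbol of $X_j$. On symbols, $+$ is addition modulo $4$ and $\oplus$ is bitwise XOR.

Start with a regular design on $V$, with encoder $\phi$, in which $|W_s|=r$ for every $s$. We build a regular design in which each receiver requests one message and $\beta$ is no smaller.

### A. The Construction

**Inputs.** Let $J=\{0,1\}^{\kappa+1}$. For $i\in\{0,1\}^\kappa$, *block* $i$ is the pair $\{(i,0),(i,1)\}$. A *half-cube* is a subset of $J$ obtained by fixing one coordinate. Put

$$S_a=\{j\in J:j_a=1\}\ \ (a\in[4]),\qquad S_{12}=S_1\triangle S_2,\qquad S_{34}=S_3\triangle S_4.$$

Add two sets $N_0,N_1$ of new messages, called *inputs*, each indexed by $J\cup\{e\}$. In each $N_a$ choose a set $Z_a$ of $2kr$ *targets*, all of the form $(i,1)$ with $i\ne0$. The other inputs, including $e$, are *seeds*. Subscripts of $N$ and $Z$ are read modulo $2$.

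**Checks.** On each of $N_0$ and $N_1$ define the following $\mathbb Z_4$-valued *checks*. Write $u_e=e_1+2e_2$ with $e_1,e_2\in\{0,1\}$.

- $F_S=\sum_{j\in S}u_j$, for $S=J$ and for every half-cube $S$.
- $F_{S_{12}}=e_1+\sum_{j\in S_{12}}u_j$ and $F_{S_{34}}=e_2+\sum_{j\in S_{34}}u_j$.
- $\Phi_S=\bigoplus_i(u_{i0}+u_{i1})$, taken over the blocks inside $S$. Here $S$ is $J$, $S_{12}$, or a half-cube fixing one of the first $\kappa$ coordinates.

These are $4\kappa+7$ checks. One further check $\Psi$ is obtained from $\Phi_J$ by replacing $u_j$ with $u_j\bmod2$ for every target $j$. Adding $2$ is the same as XOR with $2$, so $\Psi\oplus\Phi_J$ depends only on the targets.

For each check there is a seed $j$ such that the check is a bijective function of $u_j$ when the other inputs are fixed.

**Carriers.** For each $s\in[r]$ add a set $E_s$ of $k$ new messages, called *carriers*, and let $E=\bigcup_sE_s$. Assign two carriers of $E_s$ to each of the $4\kappa+7$ checks $F_S,\Phi_S$ of $N_{s+1}$. Assign two more to the check $\Psi$ of $N_s$.

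These $k/2$ carriers are *active*, and $\xi_p$ denotes the check assigned to $p$. The remaining carriers are *idle* and have $\xi_p=0$. Fix a set $Q$ of $k-1$ idle carriers in $E_1\cup E_2$.

**Covers.** Certain messages $j$ *cover* a set $\Pi(j)\subseteq E$.

- For each $s$, add a message $w_s$ with $\Pi(w_s)=E_s$.
- For each $s<r$, fix a spanning tree of the complete bipartite graph between $E_s$ and $E_{s+1}$. For each of its edges $(p,p')$, add two *swap* messages, covering $E_s-p+p'$ and $E_{s+1}-p'+p$.
- Every seed covers $Q$.

A covering message $j$ assigns distinct symbols $X_j[p]$ to the carriers $p\in\Pi(j)$. A seed uses the $k-1$ symbols other than $u_j$. Let $T$ be the set of all $w_s$ and all swaps.

**Reference codeword.** Let $\zeta_s=(u_j\bmod2)_{j\in Z_s}$, a string of $2kr$ bits. Define $\tilde X_{W_s}=X_{W_s}\oplus\zeta_s$ for each $s$, and $\tilde X_j=X_j$ for all other $j\in V$. The new reference codeword consists of

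$$Y^\circ=\phi(\tilde X_V),\qquad Y^*_p=u_p+\xi_p+\sum_{j:\,p\in\Pi(j)}X_j[p]\quad(p\in E).\tag{2}$$

**Receivers.** Put $L_s=A_s\cup W_s\cup(N_s\setminus Z_s)$. The new receiver $s$ requests $w_s$ and knows

$$A'_s=L_s\cup N_{s+1}\cup E_s\cup\{\text{all swaps}\}.$$

The number of new messages is

$$2(2^{\kappa+1}+1)+r(k+1)+2(2k-1)(r-1)\le21kr.$$

For an active $p\in E_s$, define its *domain* to be $L_s$ if it carries $\Psi$, and $N_{s+1}$ otherwise.

**Lemma 2.** *The construction is a regular design. Moreover, for each $s$:*

*(a) $Y^\circ$ is independent of $(X_{A_s},X_{N_0},X_{N_1})$, and it is also independent of $(X_{L_s},X_{N_{s+1}})$.*

*(b) If $p\in E_s$ is active with domain $D$, then $\xi_p$ is a function of $(Y^\circ,X_D)$.*

*Proof.* The tuple $\tilde X_V$ is uniform and independent of the inputs. By regularity, $Y^\circ$ is independent of $\tilde X_{A_s}=X_{A_s}$. This gives the first claim of (a). The pad $\zeta_s$ makes $X_{W_s}$ independent of $\tilde X_V$ together with all inputs outside $Z_s$, which gives the second.

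For (b), only $\Psi$ needs an argument. The old decoder recovers $\tilde X_{W_s}$ from $(Y^\circ,X_{A_s})$. With $X_{W_s}$ this gives $\zeta_s$, and with the seeds it gives $\Psi$.

For $p\in E_s$, receiver $s$ therefore knows every term of $Y_p^*$ except $X_{w_s}[p]$, so it decodes. Finally, $(Y_p^*)_{p\in E}$ is uniform given all messages other than $w_1,\dots,w_r$. Together with (a), this shows that the codeword is independent of $X_{A'_s}$. ∎

### B. Recovering the Checks from an Arbitrary Code

Fix any $t$ and any valid codeword $Y$ of the new induced problem, and put $\Theta=(Y,X_T)$. Statements about $Y^\circ$, $Y_p^*$, and the checks continue to refer to the reference code. For an old message or an input $j$, write $\xi_j=X_j$.

**Lemma 3.** *Let $S,K$ be disjoint sets consisting of old messages, inputs, and active carriers. If $\xi_S$ is uniform and independent of $(Y^\circ,\xi_K)$, then $X_S$ is independent of $(\Theta,X_K)$.*

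*Proof.* In the reference code, replacing $(u_p)_{p\in E}$ by $Y_E^*=(Y_p^*)_{p\in E}$ is a bijection on message tuples. Hence $Y_E^*$, $X_T$, the remaining carrier symbols, and $X_{V\cup N_0\cup N_1}$ are independent and uniform.

No seed covers an active carrier $p$, so $u_p+\xi_p$ is a function of $(Y_E^*,X_T)$. Given this pair, the hypothesis therefore makes $X_S$ uniform and independent of $(Y^\circ,X_K)$. Thus $S$ is hidden given $T\cup K$ in the reference code, and Lemma 1 applies. ∎

**Lemma 4.** *(a) For $S\subseteq E_s$, we have $H(X_S|\Theta,X_{L_s},X_{N_{s+1}})=|S|(1-\epsilon)$.*

*(b) If $S$ is a set of seeds and $K$ is disjoint from $S\cup Q$, then $I(X_S;Y,X_K)\le|S|\epsilon$.*

*Proof.* In (2), the symbols $X_j[p]$ are one-time pads for the carriers in $\Pi(j)$. Likewise the symbols $u_p$, $p\in E_s$, are a one-time pad for $w_s$. By Lemma 1 and (1),

$$g(\Pi(j)+j)=g(j)\le1,\qquad g(w_s|E_s)=0.\tag{3}$$

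Let $B$ be the complement of $A'_s+w_s$. It contains $E\setminus E_s$. Decoding and (3) give

$$1=g(w_s|B)\le g(E_s|B)\le g(E_s)\le1.$$

So $g(E_s)=1$ and $g(E_s\cup B)=g(E_s)+g(B)$. By submodularity,

$$g(S\cup U)=g(S)+g(U)\qquad(S\subseteq E_s,\ U\subseteq B).\tag{4}$$

For a tree edge $(p,p')$, the first swap gives $g(E_s-p)+g(p')\le1=g(E_s)$. The second swap gives the symmetric inequality. Therefore

$$g(p')\le g(p|E_s-p)\le g(p)\le g(p'|E_{s+1}-p')\le g(p').$$

Equality holds throughout. The trees connect all carriers, so $g$ is additive on each $E_s$ with a common value on singletons. Hence $g(S)=|S|\epsilon$ for $S\subseteq E_s$.

By (4), also $g(S|B\cup(E_s\setminus S))=|S|\epsilon$. By (1), it follows that $I(X_S;Y,X_K)=|S|\epsilon$ for every $K$ that avoids $S$ and contains $(A'_s\setminus E_s)+w_s$. Taking $K=T\cup L_s\cup N_{s+1}$ proves (a).

Equation (4) also gives $g(Q)=1-\epsilon$. By (3), $g(j|Q)\le\epsilon$ for each seed $j$. Thus $g(S|Q)\le|S|\epsilon$ for a set $S$ of seeds, and (b) follows from (1). ∎

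The next lemma is the reason for giving each check two carriers.

**Lemma 5.** *Let $p,p'\in E_s$ carry the check $\xi$, with domain $D$. There is a random variable $\hat\xi$ that is a function of $(\Theta,X_p)$, is also a function of $(\Theta,X_D)$, and satisfies $H(\hat\xi|\Theta)=\epsilon$.*

*Proof.* Let $D'$ be the other of the sets $L_s,N_{s+1}$. By Lemmas 2 and 3, $X_{D'}$ is independent of $(\Theta,X_D,X_p,X_{p'})$. It can therefore be dropped from Lemma 4(a):

$$H(X_p|\Theta,X_D)=H(X_{p'}|\Theta,X_D)=1-\epsilon,\qquad I(X_p;X_{p'}|\Theta,X_D)=0.\tag{5}$$

Choose a seed $j\in D$ such that $\xi$ is bijective in $u_j$. Then $\xi$ is uniform, and $\xi$, $Y^\circ$, $X_{D-j}$ are mutually independent. By Lemma 3, $H(X_p|\Theta)=H(X_{p'}|\Theta)=1$, and $X_{D-j}$ is independent of $(\Theta,X_p,X_{p'})$. With (5) and Lemma 4(b), we obtain

$$I(X_D;X_p|\Theta)=I(X_D;X_{p'}|\Theta)=\epsilon\ge I(X_D;X_p,X_{p'}|\Theta).$$

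Hence $I(X_D;X_{p'}|\Theta,X_p)=I(X_D;X_p|\Theta,X_{p'})=0$.

Let $\hat\xi$ be the conditional distribution of $X_D$ given $(\Theta,X_p,X_{p'})$. By the last equalities it is a function of $(\Theta,X_p)$ and also of $(\Theta,X_{p'})$. Then (5) gives $H(\hat\xi|\Theta,X_D)=0$. Since $\hat\xi$ is a sufficient statistic for $X_D$,

$$H(\hat\xi|\Theta)=I(X_D;\hat\xi|\Theta)=I(X_D;X_p|\Theta)=\epsilon.\qquad∎$$

Now fix a receiver $s$ and identify $N_s$ with $J\cup\{e\}$. Applied to a receiver of the opposite parity, Lemma 5 gives variables $\hat F_S$ and $\hat\Phi_S$, which are functions of $(\Theta,X_{N_s})$. Applied to receiver $s$, it gives $\hat\Psi$, a function of $(\Theta,X_{L_s})$.

**Lemma 6.** *Let $\mathcal F$ be a set of checks of $N_s$, and let $\hat{\mathcal F}$ be the corresponding tuple of recovered variables. Suppose either that $K\subseteq N_s$ and $\Psi\notin\mathcal F$, or that $K=Z_s\cup A_s\cup W_s$.*

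*(a) If the checks in $\mathcal F$ are jointly uniform given $X_K$, then $H(\hat{\mathcal F}|\Theta,X_K)=|\mathcal F|\epsilon$.*

*(b) Let $S\subseteq N_s\setminus K$ be a set of seeds. If the distribution of $\mathcal F$ given $X_{N_s\setminus S}$ depends only on $X_{K\cap N_s}$, then $H(\hat{\mathcal F}|\Theta,X_K)\le|S|\epsilon$.*

*Proof.* In both cases $X_{N_s\setminus K}$ is independent of $(Y^\circ,X_K)$. In the first case this is Lemma 2(a). In the second it holds because $Y^\circ$ does not involve the seeds.

(a) Take the carrier $p$ of Lemma 5 for each check. By Lemma 3, these carriers are jointly uniform and independent of $(\Theta,X_K)$. Apply Lemma 5.

(b) Let $U=N_s\setminus(K\cup S)$. The hypothesis makes $X_U$ independent of $(Y^\circ,X_K,\mathcal F)$. By Lemma 3, it is independent of $(\Theta,X_K,\hat{\mathcal F})$. Since $\hat{\mathcal F}$ is a function of $(\Theta,X_K,X_U,X_S)$,

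$$H(\hat{\mathcal F}|\Theta,X_K)=I(\hat{\mathcal F};X_S|\Theta,X_K,X_U).$$

The tuple $\hat{\mathcal F}$ is also a function of $\Theta$ and active carriers, so Lemma 4(b) bounds this by $|S|\epsilon$. ∎

**Lemma 7.** *The following hold given any value of $\Theta$ of positive probability.*

1. *$X_{N_s}$ is uniform, and the seeds of $N_s$ are jointly independent of $X_{Z_s\cup A_s\cup W_s}$.*
2. *$\hat F_S$ is a function of $(X_S,X_e)$, $\hat F_J$ is a function of $X_J$, and $\hat\Phi_S$ is a function of $X_S$.*
3. *Each of $\hat F_J$ and $\hat\Phi_J$ is independent of $X_{J-j}$, for every $j\in J$.*
4. *The two variables in each of these pairs determine each other:*
   - *$\hat F_S$ and $\hat F_J$, given $(X_{J\setminus S},X_e)$;*
   - *$\hat\Phi_S$ and $\hat\Phi_J$, given $X_{J\setminus S}$;*
   - *$\hat F_J$ and $\hat\Phi_J$, given all blocks but one;*
   - *$\hat\Phi_J$ and $\hat\Psi$, given $X_{Z_s\cup A_s\cup W_s}$.*

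*Moreover, on average over $\Theta$,*

$$H(\hat\Phi_{S_1},\hat\Phi_{S_2},\hat\Phi_{S_{12}}|\Theta)\le2\epsilon,\tag{6}$$

$$H(\hat F_{S_1},\hat F_{S_2},\hat F_{S_{12}},\hat F_{S_3},\hat F_{S_4},\hat F_{S_{34}}|\Theta,X_e)\ge5\epsilon.\tag{7}$$

*Proof.* Item 1 follows from Lemma 3. Item 2 is Lemma 6(b) with the empty set of seeds, and item 3 is Lemma 6(a).

In each case of item 4, the two reference checks determine each other given the stated messages, and one remaining seed makes them uniform. By Lemma 6, each recovered variable has conditional entropy $\epsilon$, and the pair has conditional entropy at most $\epsilon$. This proves item 4.

For (6), note that $\Phi_{S_{12}}=\Phi_{S_1}\oplus\Phi_{S_2}$. Apply Lemma 6(b) with one seed in $S_1\setminus S_2$ and one in $S_2\setminus S_1$.

For (7), consider the sums of the $u_j$ over $S_1,\dots,S_4$, $S_1\cap S_2$, and $S_3\cap S_4$. They are jointly uniform, because the points of $J$ with supports $\{1\},\dots,\{4\},\{1,2\},\{3,4\}$ give a unitriangular system. Now

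$$F_{S_{12}}=F_{S_1}+F_{S_2}+e_1-2\sum_{j\in S_1\cap S_2}u_j,$$

and similarly for $F_{S_{34}}$ with $e_2$. So the six checks are jointly uniform. By Lemma 6(a), the six recovered variables have entropy $6\epsilon$ given $\Theta$. By Lemma 4(b), conditioning on the seed $X_e$ removes at most $\epsilon$. ∎

### C. Enforcing the Old Requests

We need a variant of the generalized bisymmetry theorem of [13]. Its proof is in Appendix A.

**Lemma 8.** *Let $X_j$, $j\in\{0,1\}^\nu$, be independent and uniform on finite sets, where $\nu\ge2$. Let $f$ be a function of them with range $G$. Suppose that:*

*(i) for each $j$, $f(X)$ is independent of $(X_{j'})_{j'\ne j}$;*

*(ii) for each half-cube $S$, whether $f(x_S,x_{S^c})=f(x'_S,x_{S^c})$ does not depend on $x_{S^c}$.*

*Then $G$ has an abelian group structure in which $f(x)=\sum_j\alpha_j(x_j)$, with each $\alpha_j(X_j)$ uniform on $G$.*

**Theorem 1** (Request compression). *Take a regular design with reference message length $2k$ in which each of the $r$ receivers requests $r$ messages. The construction adds at most $21kr$ messages and gives a regular design in which each receiver requests one message. The value of $\beta$ does not decrease.*

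*Proof.* Only the last claim remains. Keep $Y$, $\Theta$, and $s$ as above.

*Two groups.* Fix a value of $\Theta$. By Lemma 7, Lemma 8 applies to $\hat F_J$. It also applies to $\hat\Phi_J$, with the blocks as variables. We obtain abelian groups $G$ and $G'$ with

$$\hat F_J=\sum_{j\in J}\alpha_j(X_j)\in G,\qquad \hat\Phi_J=\sum_i\gamma_i(X_{i0},X_{i1})\in G',$$

where all summands are uniform. The groups and maps may depend on $\Theta$. By Lemma 5, $\mathbb E\log|G|=\mathbb E\log|G'|=\epsilon$.

The third pair in item 4 of Lemma 7 gives injections $\pi_i:G\to G'$ such that

$$\gamma_i(x,z)=\pi_i\big(\alpha_{i0}(x)+\alpha_{i1}(z)\big).\tag{8}$$

*The groups are incompatible.* Write $\sigma_S=\sum_{j\in S}\alpha_j(X_j)$ and $2G=\{a+a:a\in G\}$. By items 2 and 4, $\hat F_S$ and $\sigma_S$ determine each other given $X_e$.

We have $\sigma_{S_{12}}=\sigma_{S_1}+\sigma_{S_2}-2\sigma_{S_1\cap S_2}$, and the three sums on the right are independent and uniform. Therefore

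$$H(\sigma_{S_1},\sigma_{S_2},\sigma_{S_{12}})=2\log|G|+\log|2G|.$$

The same holds for $S_3,S_4,S_{34}$. By (7), $5\epsilon\le2(2\epsilon+\mathbb E\log|2G|)$, so

$$\mathbb E\log|2G|\ge\epsilon/2.\tag{9}$$

The same calculation in $G'$ shows that the left side of (6) equals $2\epsilon+\mathbb E\log|2G'|$. Hence $2G'=\{0\}$ for every value of $\Theta$.

*Receiver $s$ learns about the targets.* Fix values of $\Theta$ and $X_{A_s\cup W_s}$. Let $z$ and $z'$ be two values of $X_{Z_s}$ of positive conditional probability. By item 1, the seeds range over all their values in both cases.

The variable $\hat\Psi$ is the same function of the seeds in both cases. By the last pair in item 4, the functions $\hat\Phi_J(\cdot,z)$ and $\hat\Phi_J(\cdot,z')$ of the seeds thus have the same level sets.

Take a target $j=(i,1)$, and change the seed $(i,0)$ from any value $x$ to any value $x'$. Block $0$ consists of seeds and $\gamma_0$ is onto, so we can change block $0$ to keep $\hat\Phi_J(\cdot,z)$ fixed. Then $\hat\Phi_J(\cdot,z')$ is fixed too, which gives

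$$\gamma_i(x,z'_j)-\gamma_i(x,z_j)=\gamma_i(x',z'_j)-\gamma_i(x',z_j).$$

Put $\delta=\alpha_j(z'_j)-\alpha_j(z_j)$. By (8), $\pi_i(y+\delta)-\pi_i(y)$ equals one constant $h\in G'$ for all $y\in G$. Hence

$$\pi_i(y+2\delta)=\pi_i(y)+2h=\pi_i(y),$$

and injectivity gives $2\delta=0$.

It follows that $\Delta=(2\alpha_j(X_j))_{j\in Z_s}$, which is a function of $(\Theta,X_{Z_s})$, is also a function of $(\Theta,X_{A_s},X_{W_s})$. By item 1 and (9),

$$H(\Delta|\Theta)=2kr\,\mathbb E\log|2G|\ge r.$$

*The old request is met.* By Lemmas 2(a) and 3, $X_{A_s}$ is independent of $(\Theta,X_{Z_s})$. So $H(\Delta|\Theta,X_{A_s})\ge r=|W_s|$, and

$$H(X_{W_s}|\Theta,X_{A_s},\Delta)=H(X_{W_s}|\Theta,X_{A_s})-H(\Delta|\Theta,X_{A_s})\le0.$$

Let $X_{\rm new}$ be the tuple of all new messages, and put $Y'=(Y,X_{\rm new})$. Both $\Theta$ and $\Delta$ are functions of $Y'$, and $s$ was arbitrary. Thus every old receiver decodes from $Y'$.

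*The old security constraints hold.* Suppose $j$ is hidden given $A\subseteq V$ in the old reference code. Given $X_{\rm new}$, every $Y_p^*$ is constant, and $\tilde X_V$ is $X_V$ XORed with a known string. So in the new reference code, $j$ is hidden given $A$ and the new messages. By Lemma 1, $I(X_j;Y'|X_A)=0$.

Thus $Y'$ is valid for the old problem, and

$$\beta_{\rm old}\le I(X_V;Y')=I(X_V;Y|X_{\rm new})\le I(X_V,X_{\rm new};Y).\qquad∎$$

## IV. An Upper Bound on $C$ with One Requested Message

With $k$ as in Section III, put

$$\lambda_r=1+\frac{21k}{r-1}=1+O\!\left(\frac{\log r}{r}\right).$$

**Theorem 2.** *Let $r\ge2$ and $n>r$. In the model of Section II there is a feasible problem with $n$ messages and $r$ receivers, all requesting the same single message, such that*

$$\beta\ge\frac n{\lambda_r}-r^2.$$

*Consequently, for fixed $r$ and $n\to\infty$, these problems satisfy*

$$\frac1n\le C\le\frac{\lambda_r+o(1)}n.$$

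*Proof.* Start with $r$ messages sent in the clear, and $r$ receivers that request one each and know nothing. This design is regular and has $\beta=r$.

A *round* has two steps.

1. Add $r-1$ fresh messages to each receiver's request, and append them in the clear to the reference codeword.
2. Apply Theorem 1.

The first step keeps the design regular. Any valid $Y$ for the enlarged problem is valid for the previous one. It also reveals the $r(r-1)$ fresh messages given the previous messages. By the chain rule, $\beta$ increases by at least $r(r-1)$.

A round therefore adds at most $r(r-1)+21kr=\lambda_r\,r(r-1)$ messages and increases $\beta$ by at least $r(r-1)$. Perform

$$\ell=\left\lfloor\frac{n-r-1}{\lambda_r\,r(r-1)}\right\rfloor$$

rounds. The result is a regular design with receivers $(\{w_s\}|A_s)$ and at most $n-1$ messages, for which

$$\beta\ge r+\ell r(r-1)\ge n/\lambda_r-r^2.$$

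It remains to merge the requests. Add a message $X_0$, together with enough unused messages to bring the total to $n$. Let receiver $s$ know $A_s+w_s$ and request $0$. In the reference codeword, replace every $X_{w_s}$ by $X_{w_s}\oplus X_0$. Receiver $s$ decodes this sum and hence $X_0$.

In this reference code, $0$ is hidden given $A_s$. By Lemma 1 and decoding, every valid $Y$ of the induced problem satisfies

$$H(X_{w_s}|Y,X_{A_s},X_0)=H(X_{w_s}|Y,X_{A_s})-H(X_0|Y,X_{A_s})\le1-1=0.$$

So the previous receivers decode from $(Y,X_0)$. This pair also meets the previous security constraints, by the last step of the proof of Theorem 1. Hence $\beta$ does not decrease.

The bounds on $C$ follow from $C\le1/\beta$ and Proposition 1. ∎

**Example 1.** For $r=2$ we have $\kappa=10$, $k=192$, and $\lambda_2=4033$. The problem has a valid deterministic code for $384$-bit messages. For every $t$, every valid code uses at least $(n/4033-4)\,t$ bits, whereas $t$ bits suffice without the eavesdroppers. By Proposition 2, two is the least number of receivers for which this can happen, and for large $n$ no valid code is linear. We have not optimized the constant.

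**Remark 1.** For fixed $r$, $O(n^2)$ eavesdroppers suffice. Each round invokes Lemma 1 a bounded number of times, and each invocation uses at most $n$ constraints. Each constraint used at one stage requires just one constraint at the next. All unused constraints can be deleted.

**Remark 2.** A secure basic acyclic chain [7, Theorem 1] requires an acyclic set of size two, and acyclic sets consist of requested messages. The problems of Theorem 2 therefore contain no such chain, although their capacity is $\Theta(1/n)$.

**Remark 3.** On the same problems, Proposition 1 is within a factor $\lambda_r+o(1)$ of the capacity. In particular, it cannot be replaced by any positive bound that depends only on the number of receivers and the sizes of their requests.

## Appendix A: Proof of Lemma 8

Fix a base point $o$. For a set $S$ of indices, let $x^S$ agree with $x$ on $S$ and with $o$ elsewhere. Put $\alpha_j(x_j)=f(x^{\{j\}})$. By (i), each $\alpha_j$ is onto $G$.

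Let $S$ be a half-cube. By (ii), applied to $S$ and to $S^c$, the value $f(x)$ is determined by $f(x^S)$ and $f(x^{S^c})$. So there is a binary operation $*_S$ on $G$ with

$$f(x)=f(x^S)*_Sf(x^{S^c}).\tag{10}$$

Let $S$ and $S'$ be half-cubes that fix different coordinates. Take $x$ differing from $o$ only at one index of $S\cap S'$ and one index of $S^c\cap S'^c$. The two values of $\alpha$ at these indices are arbitrary, so (10) gives $*_S=*_{S'}$. Since $\nu\ge2$, all half-cubes define the same operation $*$.

This operation is commutative, because $a*_Sb=b*_{S^c}a$. Applying (10) to $x^S$ shows that $f(o)$ is an identity.

Next let $x$ differ from $o$ only at one index in each of $S\cap S'$, $S\setminus S'$, and $S'\setminus S$, with values $a,b,c$ of $\alpha$ respectively. Splitting first by $S$ gives $f(x)=(a*b)*c$. Splitting first by $S'$ gives $f(x)=(a*c)*b$. With commutativity, this is associativity.

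By (i), the map $b\mapsto a*b$ is onto for every $a$, so inverses exist. Thus $(G,*)$ is an abelian group, which we write additively.

Any two indices are separated by a half-cube. Induction on the number of indices where $x$ differs from $o$, using (10), gives $f(x)=\sum_j\alpha_j(x_j)$.

Finally, (i) says that $\alpha_j(X_j)+a$ has the same distribution for every $a\in G$. Hence $\alpha_j(X_j)$ is uniform. ∎
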